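\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}

\title{Near-optimal dynamic bike repositioning with a polylogarithmically larger fleet and small slack in speed and station size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic bike repositioning, routes, visit times and loads must be chosen together so that few rentals and returns are lost. Angelelli, Mor and Speranza solved the case of one station with given visits. We study the problem with all three decisions, for $n$ stations and $m$ epochs. Net flows are known, travel times form a symmetric metric, handling times are ignored, and the vehicles have a common capacity $Q$ and may start and finish, empty, at any station. We give a deterministic polynomial-time algorithm whose loss is at most $1+\eps$ times the optimal loss with $K$ vehicles. The algorithm uses more resources than the optimum: $O(K\eps^{-2}\log m\log(nm))$ vehicles, a speed larger by a factor $1+\eps$, and, at a station of capacity $C$, a margin of $\lceil\eps(C+Q)\rceil$ additional docked bikes and as many additional free stands. The optimum may use repeated visits, temporary storage and exchanges between vehicles without restriction. Unless $\mathrm P=\mathrm{NP}$, for small $\eps$ the same guarantee cannot be achieved with the original fleet.
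\end{abstract}

\section{Introduction}

The operator of a bike sharing system sends vehicles through the city to take bikes from stations that are filling up to stations that are running out. Users keep renting and returning bikes meanwhile. A rental is lost at an empty station and a return is lost at a full one. The dynamic bike repositioning problem asks where the vehicles should go, when they should arrive and how much they should carry in order to minimize the total loss.

These decisions cannot be taken station by station. What a vehicle can unload at one stop depends on what it loaded at the previous ones. A station without any demand may be worth visiting, because its bikes can be borrowed and its stands can be used for storage. One vehicle may leave bikes for another to collect. As a result, the set of useful visits is not known in advance, and the value of a route depends on all the other routes.

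Angelelli, Mor and Speranza \cite{AMS} isolate the interaction of the vehicles at one station. For given visit times and arrival loads they find optimal interventions in linear time. They view this as a step towards the general problem, and they name two directions for further work: free visit times and several stations.

\paragraph{Contribution.}
We keep the station dynamics and the objective of \cite{AMS}, and let the routes, the visit times and the loads be decisions. There are $n$ stations and $m$ epochs. We assume known net flows, symmetric metric travel times, no handling times, and $K$ vehicles of capacity $Q$ that start and finish empty at stations of their choice. For every $\eps\in(0,1]$ we compute in polynomial time a plan whose loss is at most $1+\eps$ times the optimum (Theorem~\ref{th:main}). Compared with the optimum, the plan is allowed
\begin{itemize}
\item $O(\eps^{-2}\log m\log(nm))$ times as many vehicles;
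\item speed $1+\eps$ instead of $1$;
\item at each station $j$, of capacity $C_j$, a margin of $\lceil\eps(C_j+Q)\rceil$ additional docked bikes and as many additional free stands.
\end{itemize}
In particular, if $K$ vehicles can avoid all losses, the computed plan loses nothing. No assumption is made on the shape of the net flows or on the dimension of the metric. The speed increase can be dropped if the fleet factor is replaced by $O(\eps^{-1}(D+\log m)\log(nm))$, where $D$ is the largest travel time. We also show that, for small $\eps$, some increase of the fleet is unavoidable unless $\mathrm P=\mathrm{NP}$.

The usual linear relaxation of the problem is weak, because it lets small fractions of a vehicle serve many remote places at once. We strengthen it so that a station which is almost never visited during an interval must behave almost like an unvisited station. In such an interval the timing of the interventions hardly matters, and we use this freedom to collect scattered fractional work into real trips. A charging argument then shows that few vehicles can perform all the trips.

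\paragraph{Literature Review.}
Models of dynamic repositioning on time-expanded networks have been solved by decomposition methods and heuristics \cite{CMR,Ghosh,Zhang}; see \cite{SS} for a survey. Single stations are analyzed in \cite{RK}, under random demand, and in \cite{AMS}. We know of no published polynomial-time algorithm that bounds the loss against the optimum when routes, times and loads are all chosen, with or without additional resources.

Guarantees are known for related problems in which the transport requirements are given (Table~\ref{tab:lit}). Static repositioning with one vehicle has constant-factor approximations for the route length \cite{CM,CKR,Ben}. Dial-a-ride with several vehicles and intermediate storage has a polylogarithmic approximation for the makespan \cite{GNR}, but origins and destinations are prescribed and storage is unlimited. Routing with time windows has polylogarithmic approximations for the collected prize \cite{BBCM}, and it has been studied with increased speed \cite{FW}, but no commodity has to be conserved. The inventory routing algorithms of \cite{NS,BO} minimize cost with an unlimited depot, uncapacitated vehicles and unlimited storage.

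Several of our tools are classical. The relaxation uses the disjunctive formulation of Balas \cite{Balas}. Dyadic time intervals are standard in routing over time. The rounding step is the linear-algebra method of Beck and Fiala \cite{BF}, with a bound of the kind proved by Bohus \cite{Bohus} for several permutations. Trees are paid for scale by scale, as in the analysis of greedy Steiner trees \cite{IW}. Trips are assigned to vehicles as in Dantzig and Fulkerson \cite{DF}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
Reference & Stations & Routing & \begin{tabular}{c}Flows over time,\\ finite stations\end{tabular} & Polynomial-time guarantee\\
\midrule
\cite{CM,CKR,Ben} & Many & \checkmark & -- & Constant factor on length\\
\cite{NS,BO} & Many & \checkmark & -- & Sublogarithmic factor on cost\\
\cite{CMR,Ghosh,Zhang} & Many & \checkmark & \checkmark & --\\
\cite{AMS} & One & -- & \checkmark & Optimal loss\\
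This paper & Many & \checkmark & \checkmark & $1+\eps$ on loss, more resources\\
\bottomrule
\end{tabular}
\caption{Related problems and their guarantees.}\label{tab:lit}
\end{table}

\medskip
Section~\ref{sec:def} defines the problem. Section~\ref{sec:int} introduces the relaxation and studies its solutions on time intervals. Section~\ref{sec:hor} builds routes for the whole horizon and states the guarantee.

\section{Notation and problem definition}\label{sec:def}

Let $N$ be a set of $n\ge2$ stations and $T=\{1,\dots,m\}$, $m\ge2$, the set of epochs. Station $j$ has capacity $C_j$, initial stock $s_j^{(0)}\in[0,C_j]$ and net flow $d_j^{(h)}$ at epoch $h$, positive when returns exceed rentals. Travel times $\tau(i,j)$ form a metric on $N$, with maximum $D$. There are $K\ge1$ vehicles of capacity $Q\ge1$. All data are integers. Logarithms are in base $2$.

A \emph{route of speed} $\sigma\ge1$ is a sequence of visits $(j_1,h_1),\dots,(j_r,h_r)$ in $N\times T$ with
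\[
h_k<h_{k+1},\qquad \tau(j_k,j_{k+1})\le\sigma\,(h_{k+1}-h_k)\qquad(1\le k<r).
\]
Two consecutive visits form a \emph{leg}. A \emph{plan} is a collection of routes together with an integer load in $[0,Q]$ on every leg. A vehicle is empty before its first visit and after its last one. The \emph{intervention} $x_j^{(h)}$ is the total load on the legs ending at $(j,h)$ minus the total load on the legs starting there.

As in \cite{AMS}, the virtual stock is $\hat s_j^{(h)}=s_j^{(h-1)}+d_j^{(h)}+x_j^{(h)}$. The surplus loss is $l_j^{(h)+}=\max(0,\hat s_j^{(h)}-C_j)$, the stockout loss is $l_j^{(h)-}=\max(0,-\hat s_j^{(h)})$, and the stock is given by the balance equation
\begin{equation}\label{eq:bal}
s_j^{(h)}=s_j^{(h-1)}+d_j^{(h)}+x_j^{(h)}-l_j^{(h)+}+l_j^{(h)-}.
\end{equation}
The \emph{loss} of the plan is $\sum_{j,h}(l_j^{(h)+}+l_j^{(h)-})$. We write $L^*(K)$ for the minimum loss of a plan with at most $K$ routes of speed $1$.

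Fix a rational $\eps\in(0,1]$ and integer \emph{margins} $g_j\ge\eps(C_j+Q)$. In the \emph{enlarged instance}, station $j$ has capacity $C_j+2g_j$ and initial stock $s_j^{(0)}+g_j$. All other data are unchanged. The benchmark $L^*(K)$ always refers to the original instance.

It is convenient to work with \emph{relaxed plans}. Here the loads are real numbers in $[0,Q]$, and stocks and losses are any real numbers that satisfy \eqref{eq:bal}, $0\le s_j^{(h)}\le C_j$ and $l_j^{(h)\pm}\ge0$.

\begin{proposition}\label{p:relaxed}
From a relaxed plan one can compute in polynomial time a plan with the same routes and no larger loss, in which $l_j^{(h)+}\le\max(0,d_j^{(h)})$ and $l_j^{(h)-}\le\max(0,-d_j^{(h)})$ for all $j,h$.
\end{proposition}

The last two inequalities say that every unit of loss is a user request. Thus the vehicles never load bikes that are not there, and never unload more than fits.

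The proofs are collected in Appendix~\ref{app}, which ends with a table of notation.

\section{Interval analysis}\label{sec:int}

We first define the relaxation (Section~\ref{sec:lp}). Its solution divides the horizon of each station into intervals in which interventions can be moved freely (Section~\ref{sec:cells}). We then rewrite the fractional movement of bikes as a list of transport orders adapted to these intervals (Section~\ref{sec:orders}).

Let $M$ be the least power of two with $M\ge m$. A \emph{block} of \emph{scale} $\rho\in\{1,2,4,\dots,2M\}$ and \emph{index} $k\ge1$ is a set $\{(k-1)\rho+1,\dots,k\rho\}$ that meets $T$. Epochs after $m$ are ignored in all sums and constraints. The \emph{parent} $B^\uparrow$ of a block $B$ of scale $\rho\le M$ is the block of scale $2\rho$ containing it. A block is \emph{terminal} if it contains $m$. Any other block lies inside $T$.

\subsection{The relaxation}\label{sec:lp}

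The time-expanded network has nodes $N\times T$. For all $i,j\in N$, including $i=j$, it has an arc $e$ from $(i,h)$ to $(j,h+\delta_e)$ whenever both are nodes, where $\delta_e=\max(1,\tau(i,j))$ is the \emph{duration} of $e$.

The fleet is represented by a nonnegative flow $y$ of value $K$ from the nodes of epoch $1$ to the nodes of epoch $m$. Such a flow decomposes into paths $P$ with weights $\mu_P>0$ that sum to $K$. For a set $X$ of nodes, let $\nu_P(X)$ be the number of maximal runs of consecutive nodes of $P$ in $X$, and put
\[
y(X)=\sum_P\mu_P\,\nu_P(X).
\]
This equals the flow that starts in $X$ plus the flow on the arcs entering $X$, so it is linear in $y$. The flow on the arcs leaving $X$ is also at most $y(X)$.

The relaxation minimizes the loss over $y$, bike flows $f_e$, stocks and losses. The constraints are \eqref{eq:bal},
\[
0\le f_e\le Qy_e,\qquad 0\le s_j^{(h)}\le C_j,\qquad l_j^{(h)\pm}\ge0,
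\]
where $x_j^{(h)}$ is the flow $f$ entering $(j,h)$ minus the flow $f$ leaving it, together with the following ones. For every station $j$ and block $B$ of scale at most $M$, write $B\cap T=\{h_0+1,\dots,h_1\}$. Introduce variables $z\in[0,1]$, $u^{(h)}$ and $p^{(h)\pm}$, specific to the pair $(j,B)$, and require
\begin{align}
&u^{(h)}=u^{(h-1)}+(1-z)d_j^{(h)}-p^{(h)+}+p^{(h)-},\quad 0\le p^{(h)\pm}\le l_j^{(h)\pm}&&(h_0<h\le h_1),\label{eq:u}\\
&0\le u^{(h)}\le(1-z)C_j,\quad 0\le s_j^{(h)}-u^{(h)}\le zC_j&&(h_0\le h\le h_1),\label{eq:ub}\\
&z\le y(S\times B)&&(j\in S\subseteq N).\label{eq:cut}
\end{align}
The variable $z$ stands for the event that $j$ is visited during $B$. Constraints \eqref{eq:u} and \eqref{eq:ub} say that a fraction $1-z$ of the station evolves without any intervention.

\begin{proposition}\label{p:lp}
The relaxation can be solved in polynomial time. Its optimal value $L^{LP}$ is at most $L^*(K)$.
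\end{proposition}

From now on $y,f,x,s,l$ denote a fixed optimal solution of the relaxation.

\subsection{Quiet intervals}\label{sec:cells}

Let $\eta=\eps/9$. Station $j$ is \emph{quiet} in a block $B$ if $y(S\times B)<\eta$ for some set $S$ containing $j$. Otherwise it is \emph{active} in $B$. If $B'\subseteq B$, the nodes of a path with epochs in $B'$ form a contiguous part of those with epochs in $B$, so $\nu_P(S\times B')\le\nu_P(S\times B)$. Hence a station that is quiet in a block is quiet in all its sub-blocks.

The \emph{cells} of station $j$ are the pairs $(j,B)$ of two kinds. In a \emph{quiet cell}, $B$ is maximal among the blocks of scale at most $M$ in which $j$ is quiet. In an \emph{active cell}, $B$ is a single epoch in which $j$ is active. Every node $(j,h)$ belongs to exactly one cell. By construction,
\begin{equation}\label{eq:parent}
\text{if $(j,B)$ is a cell of scale less than $M$, then $j$ is active in $B^\uparrow$.}
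\end{equation}
So a station receives little vehicle flow in a quiet cell, but a substantial amount in the interval of twice the length. The second fact will pay for sending a real vehicle there. The first lets that vehicle come at any time.

\begin{proposition}\label{p:quiet}
Let $(j,B)$ be a quiet cell, and let $I,O\ge0$ satisfy $I-O=\sum_{h\in B}x_j^{(h)}$. Replace the interventions in the cell by unloading a total of at most $I$ and loading a total of at most $O$, in arbitrary portions at arbitrary epochs of $B\cap T$. Then there are stocks and nonnegative losses on the cell that satisfy \eqref{eq:bal}, start from $s_j^{(h_0)}$, and have the following properties.
\begin{enumerate}
\item The stocks lie in $[-\beta,C_j+\beta]$, where $\beta=\eta C_j+\min(I,O)$.
\item The total loss is at most $(1+3\eta)\sum_{h\in B}(l_j^{(h)+}+l_j^{(h)-})$.
\item If the full amounts $I$ and $O$ are moved, the final stock is $s_j^{(h_1)}$.
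\end{enumerate}
\end{proposition}

The term $\min(I,O)$ measures the bikes that merely pass through the station. It may be large for the flow $f$, and the next step makes it small.

\subsection{Transport orders}\label{sec:orders}

The two ends of an arc $e$ belong to two cells, possibly equal. Choose an end whose cell has the smaller scale, call its station the \emph{base} of $e$, and let $B(e)$ be the block of that cell. The arc is a \emph{local arc of} $B(e)$ if both its epochs lie in $B(e)$. In that case the blocks of both cells contain $B(e)$, and both cells are quiet.

An \emph{order} $o$ consists of one or more arcs, a volume $v_o>0$, a block $B_o$ and a station $a_o$, called its \emph{anchor}. It asks to move $v_o$ bikes from the tail of its first arc to the head of its last arc. The cells of these two nodes are its \emph{loading cell} and \emph{unloading cell}. Its duration is the sum of the durations of its arcs. Orders are created as follows.

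\paragraph{Arcs that are not local.}
Each such arc $e$ with $f_e>0$ becomes an order of volume $f_e$, anchored at its base. Its block is the smallest block that contains $B(e)$ and has scale at least $\delta_e$.

\paragraph{Local arcs.}
For a block $B$ of scale $\rho$, form a directed multigraph $H_B$ from the local arcs of $B$, forgetting their epochs. It has one \emph{inner} vertex for each station $j$ such that $(j,B)$ is a cell. An arc end that lies in a cell of larger scale receives a private vertex of degree one. Every arc of $H_B$ has an inner end.

Decompose $f$ on $H_B$ into cycles and simple paths, in such a way that no vertex is both the start of a path and the end of a path, and that there are no more paths than arcs. Delete the cycles. Each path of duration at most $\rho/4$ becomes an order with the volume of the path. The other paths are called \emph{long} and are broken up: each arc used by long paths becomes one order, whose volume is the total volume of the long paths using it. All these orders have block $B$ and are anchored at the station of an inner vertex lying on them.

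\medskip
An order made of local arcs is \emph{flexible} if its duration is at most $\rho/4$, where $\rho$ is the scale of its block. It may be carried out at any time in its block. All other orders are single arcs and are \emph{rigid}: they will be carried out at the epochs of the arc. In both cases, loading and unloading take place within the loading and unloading cells.

Orders made of local arcs of a terminal block are \emph{discarded}. Both their cells contain epoch $m$, so no later cell depends on them. All other orders are \emph{kept}.

\begin{proposition}\label{p:orders}
There are at most $2n^2m$ orders, and they have the following properties.
\begin{enumerate}
\item All orders that use an arc $e$ have the same block, and their total volume is at most $f_e$.
\item The anchor of a kept order $o$ is active in $B_o^\uparrow$.
\item Let $I$ and $O$ be the total volumes of the orders, kept or not, that unload and load in a cell $(j,B)$. Then $I-O=\sum_{h\in B}x_j^{(h)}$. If the cell is quiet, then $\min(I,O)\le7\eta Q$.
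\end{enumerate}
\end{proposition}

\section{Time horizon planning}\label{sec:hor}

The orders may have tiny volumes, and reaching an anchor may take much longer than carrying out the order. We therefore round the volumes and combine nearby orders into short routes, called jobs. We then count the vehicles needed to perform all the jobs. Only kept orders are considered in this section.

\subsection{Groups and parcels}\label{sec:groups}

Consider a block $B$ of scale $\rho$, and let $A_1$ be the set of anchors of its orders. For $r=1,2,4,\dots,\rho/2$, let $A_{2r}$ be a maximal subset of $A_r$ whose stations are pairwise at distance at least $2r$. Join each station of $A_r\setminus A_{2r}$ to a station of $A_{2r}$ at distance less than $2r$. This gives a forest on $A_1$ whose roots are the stations of $A_\rho$. Every anchor is at distance less than $2\rho$ from its root.

A \emph{group} $G$ of $B$ is a tree of this forest together with the orders of $B$ anchored in it. Let $\len(G)$ be the length of the tree. The \emph{weight} $w_o$ of an order of $B$ is its duration if it is flexible, and $\rho$ if it is rigid. Put
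\[
\Delta=6\bigl(1+\lfloor\log(2n^2m)\rfloor\bigr),\qquad \theta=\eta Q/\Delta .
\]
A \emph{parcel} is a quantity $\theta$ of bikes. It need not be an integer, in view of Proposition~\ref{p:relaxed}. We replace each order $o$ by $c_o$ parcels.

\begin{proposition}\label{p:round}
One can compute in polynomial time integers $c_o\in\{\lfloor v_o/\theta\rfloor,\lceil v_o/\theta\rceil\}$ with the following properties.
\begin{enumerate}
\item For every cell $(j,B)$, the sum of $\theta c_o-v_o$ over the orders that unload in this cell or in an earlier cell of $j$ has modulus at most $\eta Q$. The same holds for loading.
\item For every group $G$ of scale $\rho$, $\ \sum_{o\in G}c_ow_o\le\Delta\rho+\theta^{-1}\sum_{o\in G}v_ow_o$.
\end{enumerate}
\end{proposition}

\subsection{Jobs and vehicles}\label{sec:jobs}

A \emph{job} is a route of speed $1$ whose legs carry either nothing or one parcel. A node $(j,h)$ is \emph{near} a group of block $B$ and scale $\rho$ if $j$ is at distance at most $3\rho$ from the root and $h$ differs by at most $\rho$ from an epoch of $B$.

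\begin{proposition}\label{p:jobs}
For every group $G$ of scale $\rho$ one can construct
\[
J(G)\le1+\frac4\rho\Bigl(\len(G)+\sum_{o\in G}c_ow_o\Bigr)
\]
jobs that move all the parcels of $G$, loading and unloading each parcel in the cells of its order. The first and last visits of these jobs are near $G$.
\end{proposition}

For a speed $\sigma\ge1$, say that a job ending at $(i,h)$ \emph{precedes} a job starting at $(i',h')$ if $h<h'$ and $\tau(i,i')\le\sigma(h'-h)$. By the triangle inequality this is a strict partial order. The jobs of a chain, joined by empty legs, form one route of speed $\sigma$. By Dilworth's theorem \cite{Dil}, the least number of chains covering a finite partial order equals the largest size of an antichain. Such a cover is found by bipartite matching.

To bound antichains, we charge the jobs of each group to the paths of the vehicle flow that pass near it.

\begin{proposition}\label{p:charge}
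Let $\Gamma=57\Delta/\eta$. There are numbers $\chi_G(P)\ge0$ such that
\begin{enumerate}
\item $J(G)\le\sum_P\mu_P\,\chi_G(P)$ for every group $G$;
\item for every path $P$ and block $B$, the sum of $\chi_G(P)$ over the groups of $B$ is at most $\Gamma$;
\item $\chi_G(P)>0$ only if $P$ has a node near $G$.
\end{enumerate}
\end{proposition}

A slightly faster vehicle can leave a path, perform a job and catch up with the path again. Therefore jobs charged to the same path at sufficiently different times are comparable. This is the only use of the additional speed.

\begin{proposition}\label{p:fleet}
For $\sigma=1+\eps$, the jobs can be covered by at most $22K\Gamma(1+\log M)/\eps$ chains. For $\sigma=1$, they can be covered by at most $K\Gamma(2D+4+4\log M)$ chains.
\end{proposition}

\subsection{The algorithm}

\subsubsection{Sketch of the algorithm}

The relaxation tells us, for every station and epoch, on what time scale the fleet is present there. The work of the relaxation is rearranged on that scale and rounded to jobs. The jobs are chained into routes, and the loads on these routes are optimized again. The path decomposition of $y$ and the charges are needed only in the analysis.

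\subsubsection{Algorithm definition}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm} \texttt{Network-Repositioning}\\[2pt]
\textbf{Input:} an instance, $\eps$, the margins $g_j$, and a speed $\sigma\in\{1,1+\eps\}$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Solve the relaxation for the original instance.
\item Find the cells of every station by minimum cut computations.
\item Construct the orders, and the groups of the kept orders.
\item Round the kept orders to parcels (Proposition~\ref{p:round}).
\item Construct the jobs (Proposition~\ref{p:jobs}).
\item Cover the jobs by a minimum number of chains, and turn each chain into a route.
\item Compute optimal integer loads on these routes for the enlarged instance (Proposition~\ref{p:relaxed}).
\end{enumerate}}}
\end{center}

\subsubsection{Algorithm properties}

\begin{theorem}\label{th:main}
Consider an instance as defined in Section~\ref{sec:def}, a rational $\eps\in(0,1]$ and integer margins $g_j\ge\eps(C_j+Q)$. Algorithm \texttt{Network-Repositioning} is deterministic and runs in time polynomial in $n$, $m$, $K$, $1/\eps$ and the encoding length of the input. It returns a plan for the enlarged instance with loss at most $(1+\eps)L^*(K)$. The plan has
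\begin{enumerate}
\item $O\bigl(K\eps^{-2}\log m\,\log(nm)\bigr)$ routes of speed $1+\eps$, if $\sigma=1+\eps$;
\item $O\bigl(K\eps^{-1}(D+\log m)\log(nm)\bigr)$ routes of speed $1$, if $\sigma=1$.
\end{enumerate}
\end{theorem}

The slack can be placed in the benchmark instead. The plan then runs on the actual stations at the actual speed, and it is compared with the best plan that keeps safety stocks and allows for delays.

\begin{corollary}\label{cor}
Let $g_j=\lceil\eps(C_j+Q)\rceil$ and suppose that $g_j\le s_j^{(0)}\le C_j-g_j$ for all $j$. Let $L^c(K)$ be the optimal loss for capacities $C_j-2g_j$, initial stocks $s_j^{(0)}-g_j$ and travel times $\lceil(1+\eps)\tau(i,j)\rceil$. One can compute in polynomial time a plan for the original instance with $O(K\eps^{-2}\log m\log(nm))$ routes of speed $1$ and loss at most $(1+\eps)L^c(K)$.
\end{corollary}

Finally, small slack in speed and station size does not suffice on its own.

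\begin{proposition}\label{p:hard}
There is $\eps_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance with $L^*(1)=0$, a plan with one route of speed $1+\eps_0$ and zero loss for the enlarged instance with margins $\lceil\eps_0(C_j+Q)\rceil$.
\end{proposition}

\section{Conclusions}

We have given a worst-case guarantee for dynamic bike repositioning with routing, timing and loading decided together. For known net flows, symmetric metric travel times and identical vehicles with free endpoints, a polylogarithmically larger fleet and small slack in speed and station size suffice to come within a factor $1+\eps$ of the optimal loss. The comparison is with all plans, however their vehicles interact.

The constants in the bound on the fleet are large, and we make no claim about the practical performance of the algorithm as it stands. Constraints \eqref{eq:u}--\eqref{eq:cut} may be useful independently, since they admit a formulation of polynomial size and are valid for the original problem.

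We have not shown that the factor $\log m\log(nm)$ is necessary, nor that a polylogarithmic fleet factor requires the margins or the additional speed. These questions remain open, as do the extensions to vehicles with prescribed initial positions, different capacities or handling times.

\appendix
\section{Proofs}\label{app}

\subsection{Relaxed plans and interval analysis}

\begin{proof}[Proof of Proposition~\ref{p:relaxed}]
For fixed routes, the relaxed plans are the feasible flows of a network with integer data. Its nodes are $N\times T$ and a ground node, and its arcs represent legs, stocks and losses. By a minimum cost flow computation, find an integer relaxed plan that minimizes first the loss and then the sum of the loads. Denote its stocks and losses by $\bar s$ and $\bar l$.

Keep its loads and recompute stocks and losses by the rule of Section~\ref{sec:def}. At any station, $s^{(h)}$ is the point of $[0,C]$ nearest to $\hat s^{(h)}$, and $\bar s^{(h)}\in[0,C]$. Hence
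\[
l^{(h)+}+l^{(h)-}+|s^{(h)}-\bar s^{(h)}|=|\hat s^{(h)}-\bar s^{(h)}|\le|s^{(h-1)}-\bar s^{(h-1)}|+\bar l^{(h)+}+\bar l^{(h)-}.
\]
Summing over $h$ shows that the loss has not increased. So the resulting plan is again optimal for both criteria.

Suppose that $l_j^{(h)-}>0$ and that a leg starting at $(j,h)$ has positive load. Decrease this load and $l_j^{(h)-}$ by one, and increase the stockout loss at the end of the leg by one. This gives a relaxed plan with the same loss and a smaller sum of loads, which is impossible. Thus $x_j^{(h)}\ge0$, and $l_j^{(h)-}=-\hat s_j^{(h)}\le-d_j^{(h)}$. In the same way, if $l_j^{(h)+}>0$ then no leg ending at $(j,h)$ has positive load, and $l_j^{(h)+}\le d_j^{(h)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lp}]
Take a plan with at most $K$ routes of speed $1$. Replace each leg by a travel arc, if the stations differ, followed by waiting arcs, all with the load of the leg. Extend each route to epochs $1$ and $m$ by waiting empty, and let unused vehicles wait anywhere. This defines $y$ and $f$ without changing the interventions. If one of the $K$ paths meets $\{j\}\times B$, set $z=1$ and $u=p=0$. Otherwise there is no intervention at $j$ during $B$, and we set $z=0$, $u=s_j$ and $p=l_j$. All constraints hold, so $L^{LP}\le L^*(K)$.

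Only the constraints \eqref{eq:cut} are exponentially many. For a block $B$, consider a digraph on $N$ and a source. The arc from the source to $j$ has as capacity the flow $y$ that starts in $\{j\}\times B$ or arrives there from an epoch before $B$. The arc from $i$ to $j\ne i$ has as capacity the flow $y$ from $\{i\}\times B$ to $\{j\}\times B$. Then $y(S\times B)$ is the capacity of the arcs entering $S$. By the max-flow min-cut theorem, \eqref{eq:cut} holds exactly when $z$ units can be sent from the source to $j$. This is expressed by polynomially many linear constraints. The same digraph decides whether $j$ is quiet in $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:quiet}]
We omit the index $j$. By \eqref{eq:cut}, $z<\eta\le1/9$. Put $\bar u=u/(1-z)$ and $\bar p=p/(1-z)$. By \eqref{eq:u} and \eqref{eq:ub},
\[
\bar u^{(h)}=\bar u^{(h-1)}+d^{(h)}-\bar p^{(h)+}+\bar p^{(h)-},\qquad 0\le\bar u^{(h)}\le C.
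\]
The offset $q^{(h)}=s^{(h)}-\bar u^{(h)}=(s^{(h)}-u^{(h)})-z\bar u^{(h)}$ lies in $[-zC,zC]$.

Let $\ell$ be the sum of all $l^{(h)\pm}$ over the cell, and $\pi$ the sum of all $\bar p^{(h)\pm}$. Then $(1-z)\pi\le\ell$. Define $R=(I-O)-(q^{(h_1)}-q^{(h_0)})$. Subtracting the balance equations of $s$ and $\bar u$ gives
\[
R=\sum_{h\in B}\bigl(l^{(h)+}-\bar p^{(h)+}\bigr)-\sum_{h\in B}\bigl(l^{(h)-}-\bar p^{(h)-}\bigr).
\]
Since $l-\bar p=(l-p)-z\bar p$ and $l-p\ge0$, we obtain $|R|\le\ell-(1-z)\pi+z\pi$.

Let $Y^+(h)$ and $Y^-(h)$ be the amounts unloaded and loaded in the cell up to epoch $h$. Set $\lambda(h_0)=0$. For $h>h_0$ set
\[
\lambda(h)=\begin{cases}Y^+(h)/I&\text{if } I\ge O \text{ and } I>0,\\ Y^-(h)/O&\text{if } O>I,\\ 1&\text{if } I=O=0.\end{cases}
\]
Then $\lambda$ is nondecreasing with values in $[0,1]$. The quantity $E(h)=Y^+(h)-Y^-(h)-\lambda(h)(I-O)$ equals $\lambda(h)O-Y^-(h)$ in the first case, $Y^+(h)-\lambda(h)I$ in the second, and $0$ in the third. So $|E(h)|\le\min(I,O)$. Define the new stocks by
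\[
\tilde s^{(h)}=\bar u^{(h)}+(1-\lambda(h))\,q^{(h_0)}+\lambda(h)\,q^{(h_1)}+E(h).
\]
They start from $s^{(h_0)}$ and satisfy property 1. If the full amounts are moved, then $\lambda(h_1)=1$ and $E(h_1)=0$, which gives property 3.

The new stocks satisfy \eqref{eq:bal} for the new interventions if the losses are $\bar p^{(h)\pm}$ plus an additional loss $(\lambda(h)-\lambda(h-1))|R|$. The additional loss is a surplus loss if $R>0$ and a stockout loss otherwise. The total is at most
\[
\pi+|R|\le\ell+2z\pi\le\Bigl(1+\frac{2z}{1-z}\Bigr)\ell\le(1+3\eta)\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:orders}]
The network has at most $n^2m$ arcs. There are at most that many paths in all the decompositions, and at most that many further single-arc orders. Property 1 holds by construction.

For property 2, the block of a kept order of local arcs is not terminal, so its scale is less than $M$, and \eqref{eq:parent} applies to the anchor. If $e$ is not local, then $B(e)$ has scale less than $M$, because the block of scale $M$ contains all epochs. By \eqref{eq:parent} the base is active in $B(e)^\uparrow$, and hence in $B_o^\uparrow\supseteq B(e)^\uparrow$. Here $B_o$ has scale at most $M$, since $\delta_e<m$.

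For property 3, fix a cell $(j,B)$. Consider an arc $e$ with an end in this cell that is not a local arc of $B$. Either $e$ is not local, or that end is a private vertex of some $H_{B'}$, which lies on no cycle. In both cases the orders using $e$ start or finish at that end and have total volume $f_e$. For the local arcs of $B$, deleting cycles and breaking paths does not change the net flow at the inner vertex $j$. This proves the formula for $I-O$.

Now let the cell be quiet, of scale $\rho$, and choose $S\ni j$ with $y(S\times B)<\eta$. Every station of $S$ is quiet in $B$, so it has a cell whose block contains $B$. Hence an arc with one end in $\{j\}\times B$ and the other in $S\times B$ is a local arc of $B$. All other arcs with an end in the cell enter or leave $S\times B$. They contribute at most $\eta Q$ to $I$ and at most $\eta Q$ to $O$.

Next we bound the volume of the long paths of $H_B$ that contain $j$. Those that reach a station outside $S$ use an arc entering or leaving $S\times B$, so their volume is at most $2\eta Q$. The others use only arcs with both ends in $S\times B$. A path $P$ of the vehicle flow spends less than $\rho$ epochs on such arcs, and it uses none unless $\nu_P(S\times B)\ge1$. Summing over these arcs,
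\[
\sum f_e\delta_e\le Q\sum y_e\delta_e\le Q\rho\,y(S\times B)\le\eta Q\rho .
\]
A long path has duration greater than $\rho/4$, so the long paths that stay in $S$ have volume at most $4\eta Q$. In all, the long paths containing $j$ have volume at most $6\eta Q$.

Either no path of $H_B$ starts at $j$, or none ends there. In the first case, the only orders of local arcs of $B$ that load in the cell are pieces of long paths, and $O\le6\eta Q+\eta Q$. In the second case, $I\le7\eta Q$ in the same way.
\end{proof}

\subsection{Time horizon planning}

\begin{proof}[Proof of Proposition~\ref{p:round}]
Form lists of orders. Each station has a list of the orders that unload there and a list of those that load there. These lists are sorted chronologically by cell, and all their coefficients are $1$. Each group of scale $\rho$ has a list of its orders, with coefficients $w_o/\rho\le1$. Every order appears in three lists. It suffices to round the numbers $\xi_o=v_o/\theta$ so that every weighted prefix sum of every list changes by at most $\Delta$, because $\theta\Delta=\eta Q$.

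We proceed in rounds. Suppose that $F$ of the numbers are not integers, and freeze the others. In each list, cut the non-integer entries into consecutive chunks of six, leaving at most five entries at the end. There are at most $3F/6=F/2$ chunks. Consider the polytope in which each of the $F$ numbers lies between its floor and its ceiling, and each chunk has its current weighted sum. It is nonempty. Move to one of its vertices. At a vertex at most $F/2$ coordinates lie strictly between their bounds, so the number of non-integers is at least halved.

The non-integer entries of a prefix form complete chunks and at most five further entries. So each prefix sum changes by at most $5$ in one round. After $1+\lfloor\log(2n^2m)\rfloor$ rounds all numbers are integers, and the total change is at most $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:jobs}]
Let $B$ be the block of $G$. Each parcel of a rigid order is a job by itself, consisting of the arc of the order. One end of the arc is at the anchor at an epoch of $B$, and its duration is at most $\rho$. Hence both ends are near $G$. The number of these jobs is the sum of $c_ow_o/\rho$ over the rigid orders.

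For a parcel of a flexible order, define a tour from the anchor to the loading station, then to the unloading station, and back to the anchor. The parcel is carried on the middle part. Since the anchor lies on the order, the tour has length at most $2w_o\le\rho/2$. Walk around the tree of $G$, using each edge twice, and insert the tours of each anchor when it is first reached. The resulting walk has length $\Lambda\le2\len(G)+2\sum c_ow_o$, the sum being over flexible orders.

For each $k\ge0$, take the tours that begin at a position in $[k\rho/2,(k+1)\rho/2)$ along the walk. If there are any, the part of the walk from the beginning of the first to the end of the last is one job. Its length is an integer less than $\rho$. The block of a kept flexible order is not terminal, so the job can start at the first epoch of $B$ and finish within $B$. Successive stops at the same station and epoch are merged into one visit.

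There are at most $1+2\Lambda/\rho$ such jobs, which gives the stated bound. They start and finish at anchors during $B$, hence near $G$. The loading and unloading cells of a flexible order contain all epochs of $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:charge}]
Fix a block $B$ of scale $\rho$. By Propositions~\ref{p:round} and~\ref{p:jobs}, every group of $B$ satisfies
\begin{equation}\label{eq:J}
J(G)\le(1+4\Delta)+\frac4\rho\len(G)+\frac4{\theta\rho}\sum_{o\in G}v_ow_o .
\end{equation}
We charge the first two terms to balls around the anchors, and the third to arcs.

\smallskip\noindent\emph{Balls.}
Let $U(a,t)=\{j:\tau(a,j)\le t\}$. For $r\in\{1,2,\dots,\rho\}$ a power of two and $a\in A_r$, define
\[
\varphi_{a,r}(P)=\int_0^{r/2}\nu_P\bigl(U(a,t)\times B^\uparrow\bigr)\,dt .
\]
The anchor $a$ is active in $B^\uparrow$, so
\begin{equation}\label{eq:philow}
\sum_P\mu_P\,\varphi_{a,r}(P)\ge\eta r/2 .
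\end{equation}
The stations of $A_r$ are pairwise at distance at least $r$. For $r=1$ this holds because travel times are integers. Hence every station is at distance less than $r/2$ from at most one of them.

A run of $P$ in $U(a,t)\times B^\uparrow$ begins either at the first node of $P$ with epoch in $B^\uparrow$, or at the head of an arc with both epochs in $B^\uparrow$. The first node contributes at most $r/2$ to $\sum_{a\in A_r}\varphi_{a,r}(P)$. An arc $e$ from station $i$ to station $j$ begins a run only if $\tau(a,j)\le t<\tau(a,i)$. It therefore contributes for at most one $a$, and by at most $\tau(i,j)\le\delta_e$. The durations of these arcs sum to less than $2\rho$. Thus
\begin{equation}\label{eq:phiup}
\sum_{a\in A_r}\varphi_{a,r}(P)\le3\rho .
\end{equation}

\smallskip\noindent\emph{Arcs.}
Every arc used by an order of $B$ has at least one epoch in $B$. Give it the price $\omega_e=4\delta_e$ if both its epochs are in $B$, and $\omega_e=\rho$ otherwise. We claim that $w_o\le\sum_{e\in o}\omega_e$. This is clear for flexible orders. The arc of a rigid order has one epoch outside $B$, or is local with $\delta_e>\rho/4$, or is not local and has $B(e)\ne B$. In the last case $\delta_e>\rho/2$ by the choice of $B_o$. In every case $\omega_e\ge\rho=w_o$.

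Define
\[
\psi_G(P)=\sum_{o\in G}\ \sum_{e\in o\cap P}\omega_e\,\frac{v_o}{Qy_e},
\]
where $y_e>0$ because $f_e>0$. The weights of the paths through $e$ sum to $y_e$, so
\begin{equation}\label{eq:psilow}
Q\sum_P\mu_P\,\psi_G(P)\ge\sum_{o\in G}v_ow_o .
\end{equation}
By Proposition~\ref{p:orders}, the ratios $v_o/(Qy_e)$ of the orders using $e$ sum to at most $1$. The arcs of $P$ with both epochs in $B$ have total duration less than $\rho$, and at most two arcs of $P$ have exactly one epoch in $B$. Summing over the groups of $B$,
\begin{equation}\label{eq:psiup}
\sum_G\psi_G(P)\le6\rho .
\end{equation}

\smallskip\noindent\emph{The charges.}
Let $b$ be the root of $G$. For any other station $a$ of its tree, let $r(a)$ be the value $r$ with $a\in A_r\setminus A_{2r}$. The edge joining $a$ towards the root has length less than $2r(a)$. Set
\[
\chi_G(P)=\frac{2(1+4\Delta)}{\eta\rho}\,\varphi_{b,\rho}(P)+\frac{16}{\eta\rho}\sum_{a\ne b}\varphi_{a,r(a)}(P)+\frac{4\Delta}{\eta\rho}\,\psi_G(P).
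\]
Property 1 follows term by term from \eqref{eq:J}, \eqref{eq:philow} and \eqref{eq:psilow}, using $Q/\theta=\Delta/\eta$.

There are $\log\rho\le\log M\le\Delta/6$ possible values of $r(a)$, and $\Delta\ge6$. By \eqref{eq:phiup} and \eqref{eq:psiup}, the charges of $P$ over the groups of $B$ sum to at most
\[
\frac{6(1+4\Delta)+48\log\rho+24\Delta}{\eta}\le\frac{57\Delta}{\eta},
\]
which is property 2.

Finally, if $\varphi_{a,r}(P)>0$, then $P$ has a node within distance $\rho/2$ of $a$ at an epoch of $B^\uparrow$. If $\psi_G(P)>0$, then $P$ has a node within distance $\rho/4$ of an anchor of $G$ at an epoch of $B$. In both cases the node is near $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fleet}]
By Dilworth's theorem it suffices to bound the size of an antichain. We count its jobs of each scale $\rho\le M$ separately. Let $\mathcal G$ be the set of groups of scale $\rho$ that have a job in the antichain.

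The epoch of a node near a group of index $k$ lies in $((k-2)\rho,(k+1)\rho]$. Let $G,G'\in\mathcal G$ have indices $k<k'$. If a job of $G$ ends at $(i,h)$ and a job of $G'$ starts at $(i',h')$, then
\begin{equation}\label{eq:gap}
h'-h>(k'-k-3)\rho .
\end{equation}

Let $\sigma=1+\eps$, and suppose that a path $P$ has a node near $G$ and a node near $G'$. The epochs of these nodes differ by at most $(k'-k+3)\rho$, and this also bounds the distance between their stations. Going from $i$ to $i'$ through the root of $G$, these two stations and the root of $G'$, we get
\[
\tau(i,i')\le(k'-k+3)\rho+4\cdot3\rho=(k'-k+15)\rho .
\]
If $k'-k\ge21/\eps$, the right side is at most $(1+\eps)(k'-k-3)\rho$. By \eqref{eq:gap}, every job of $G$ would then precede every job of $G'$, which contradicts the definition of $\mathcal G$. So, for each $P$, the groups of $\mathcal G$ with $\chi_G(P)>0$ belong to at most $21/\eps+1\le22/\eps$ blocks. By Proposition~\ref{p:charge}, the number of jobs of scale $\rho$ in the antichain is at most
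\[
\sum_{G\in\mathcal G}J(G)\le\sum_P\mu_P\sum_{G\in\mathcal G}\chi_G(P)\le K\cdot\frac{22}{\eps}\cdot\Gamma .
\]
There are $1+\log M$ scales.

Now let $\sigma=1$. If $(k'-k-3)\rho\ge D$, then by \eqref{eq:gap} every job of $G$ precedes every job of $G'$. So the groups of $\mathcal G$ belong to at most $D/\rho+4$ blocks. By Proposition~\ref{p:charge}, each block has at most $K\Gamma$ jobs. Summing over the scales gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\Gamma=O(\eps^{-1}\log(nm))$, the bounds on the number of routes follow from Proposition~\ref{p:fleet}. There are $O(m)$ blocks and at most $2n^2m$ orders. Each order has at most $K\Delta/\eta+1$ parcels, because $v_o\le QK$. Hence all steps take polynomial time.

It remains to bound the loss. We show that the routes of step~6, with the loads of the jobs, extend to a relaxed plan for the enlarged instance with loss at most $(1+3\eta)L^{LP}$. These loads are feasible because $\theta\le Q$.

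Fix a station $j$ and number its cells chronologically. Let $X^+(h)$ be the amount unloaded at $j$ by the jobs up to epoch $h$. Let $F_k$ be the total volume of the kept orders that unload in the first $k$ cells, and $\hat F_k$ the total size of their parcels, with $F_0=\hat F_0=0$. Then $|\hat F_k-F_k|\le\eta Q$ by Proposition~\ref{p:round}. For $h$ in the $k$th cell we have $X^+(h)\in[\hat F_{k-1},\hat F_k]$, and $X^+(h)=\hat F_k$ at the last epoch of the cell.

Define $Y^+(h)=F_k$ at the last epoch of the $k$th cell. At its other epochs, let $Y^+(h)$ be the point of $[F_{k-1},F_k]$ nearest to $X^+(h)$. Then $Y^+$ is nondecreasing and $|X^+-Y^+|\le\eta Q$. Define $X^-$ and $Y^-$ in the same way for loading.

Consider first the interventions given by the increments of $Y^+-Y^-$. In every cell they move exactly the volumes of the kept orders. A discarded order touches only quiet cells that contain epoch $m$. In an active cell the intervention is therefore $x_j^{(h)}$, by Proposition~\ref{p:orders}, and we use the stock and losses of the relaxation. In a quiet cell we apply Proposition~\ref{p:quiet}, with $I$ and $O$ as in Proposition~\ref{p:orders}. In every cell except possibly the last, the full amounts are moved, so the cell ends with the stock of the relaxation. The pieces thus fit together. They give stocks $\tilde s_j^{(h)}$ within $\eta C_j+7\eta Q$ of the interval $[0,C_j]$, and a loss at most $1+3\eta$ times the loss of the relaxation at $j$.

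For the actual interventions of the jobs, keep the same losses and use the stocks
\[
g_j+\tilde s_j^{(h)}+\bigl(X^+(h)-Y^+(h)\bigr)-\bigl(X^-(h)-Y^-(h)\bigr).
\]
They satisfy \eqref{eq:bal} and start from $s_j^{(0)}+g_j$. They lie in $[0,C_j+2g_j]$, because
\[
\eta C_j+7\eta Q+2\eta Q\le\eps(C_j+Q)\le g_j .
\]
This is the required relaxed plan. By Propositions~\ref{p:relaxed} and~\ref{p:lp}, step~7 returns a plan with loss at most $(1+3\eta)L^{LP}\le(1+\eps)L^*(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The travel times $\lceil(1+\eps)\tau\rceil$ form an integer metric. Apply Theorem~\ref{th:main} to the instance defining $L^c(K)$, with margins $g_j\ge\eps(C_j-2g_j+Q)$. The enlarged stations are the original ones. A route of speed $1+\eps$ for $\lceil(1+\eps)\tau\rceil$ has speed $1$ for $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hard}]
There is $\gamma>0$ such that the traveling salesman problem with distances $1$ and $2$ has no polynomial-time $(1+\gamma)$-approximation unless $\mathrm P=\mathrm{NP}$ \cite{PY,ALMSS}. Let $\eps_0$ be a positive rational not exceeding $\min(\gamma/2,1/4)$.

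Given $p$ cities and an integer $\ell\in[p,2p]$, create two stations of capacity $2$ for each city, one full and one empty, at distance $1$. Stations of different cities are at $p$ times the distance of the cities. Let $Q=2$ and $m=p(\ell+1)+1$. The only nonzero net flows occur at epoch $m$: they are $+2$ at the full stations and $-2$ at the empty ones.

If $\ell$ is the optimal tour length, one vehicle can follow the tour and move two bikes within each city, so $L^*(1)=0$. The margins equal $1$, so a plan with zero loss for the enlarged instance must still visit every station. A single route of speed $1+\eps_0$ that does so yields a tour of length at most $(1+\eps_0)(\ell+1)+2$. For large $p$ this is at most $(1+\gamma)\ell$. Running the supposed algorithm for every $\ell$, within its time bound, and keeping the best tour found would give a $(1+\gamma)$-approximation.
\end{proof}

\subsection{Table of notation}

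\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$N$, $n$; $T$, $m$ & Stations and their number; epochs and their number\\
$C_j$, $d_j^{(h)}$, $g_j$ & Capacity, net flow and margin of station $j$\\
$\tau$, $D$; $K$, $Q$ & Travel times and their maximum; fleet size and vehicle capacity\\
$x$, $s$, $l^\pm$ & Interventions, stocks, surplus and stockout losses\\
$L^*(K)$, $L^{LP}$ & Optimal values of the problem and of the relaxation\\
$B$, $\rho$, $B^\uparrow$, $M$ & Block, its scale, its parent; least power of two not below $m$\\
$y_e$, $f_e$, $\delta_e$ & Vehicle flow, bike flow and duration of arc $e$\\
$P$, $\mu_P$, $\nu_P(X)$ & Path of the vehicle flow, its weight, its number of runs in $X$\\
$v_o$, $w_o$, $a_o$, $c_o$ & Volume, weight, anchor and number of parcels of order $o$\\
$G$, $J(G)$, $\chi_G(P)$ & Group, its number of jobs, its charge to $P$\\
$\eta$, $\Delta$, $\theta$, $\Gamma$ & Activity threshold, rounding error, parcel size, charge bound\\
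\bottomrule
\end{tabular}
\end{center}

\end{document}
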